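# GAUSSIAN SKELETONS AND ONE-PASS GENERATION OF TIME SERIES WITH BOUNDED PREDICTIVE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Construct-first generators sample a Gaussian component exactly and leave the rest of a time series to a small network. Must that network grow with the horizon, or with the time scales of the series? We answer this for strictly stationary series in $[-1,1]^C$, measuring error by Wasserstein distance per timestamp. For every $C$, $M$ and $\varepsilon$ there is one convolutional network with the following property: every series whose past and future share at most $M$ nats is generated within $\varepsilon$, at all horizons simultaneously, by one pass of that network over a suitable scalar stationary Gaussian process. No mixing, ergodicity or parametric form is assumed. The Gaussian process is latent: if it must have the covariance of the data, no bounded receptive field suffices, even at $M=\log2$. The hypothesis is sharp: if the shared information may grow without bound, however slowly, some binary series defeats every such Gaussian process and network. The proof rests on a structure theorem that approximates each series in the class by independent components on at most $e^{4M/\varepsilon}$ time scales. It follows that the class is uniformly approximated by hidden Markov models of bounded size, and is learnable at horizon $L$ from $O(\log\log L)$ independent windows. The argument uses compactness and gives neither an explicit network size nor an efficient training method.

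## 1 INTRODUCTION

A time series can combine fast fluctuations with regimes that last for any length of time, and a convolutional network sees only a fixed number of timestamps. Construct-first flow matching (Anonymous, 2027) suggests a division of labour: sample a Gaussian *skeleton* in closed form and spend network passes on what remains. On windows of length 24, that work finds zero to two passes sufficient for competitive scores. Its theory covers the Gaussian component, and it leaves longer horizons open. We study its motivating question for general stationary data: *when does a Gaussian skeleton leave only a bounded task to the network, whatever the horizon and the time scales?*

The answer is given by the *predictive information*, the mutual information between past and future. It measures how much a series remembers and ignores how long it remembers it. A hidden Markov model with $k$ states has at most $\log k$ nats, however slowly it mixes. The class of all series with at most $M$ nats is nonparametric and much larger.

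Our main finding is that **bounded predictive information forces a bounded number of relevant time scales, and a Gaussian skeleton can carry all of them.** The scales may be arbitrarily long and arbitrarily far apart. They enter only the skeleton's covariance, so the network does not depend on them.

We prove three groups of results, all for bounded stationary series and error per timestamp.

- **C1 (Structure).** Up to error $\varepsilon$, all series with at most $M$ nats arise from finitely many templates, each with at most $e^{4M/\varepsilon}$ independent moving components (Thm. 4.2). Each such series is therefore close to a hidden Markov model whose size depends only on $C,M,\varepsilon$ (Cor. 4.3).
- **C2 (Generation and learning).** One pass of one network over a latent scalar skeleton generates the whole class at all horizons (Thm. 5.2). A skeleton accurate at horizon $L$ can be selected from $O(\log\log L)$ independent windows (Cor. 5.3).
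- **C3 (Sharpness).** A moment-matched skeleton does not suffice (Prop. 3.1). The bound $M$ cannot be relaxed to any unbounded growth rate (Thm. 6.1, Cor. 6.2).

## 2 RELATED WORK

**Gaussian components in time-series generation.** Anonymous (2027) fit a Gaussian to the training windows and propagate it exactly. TSFlow (Kollovieh et al., 2025) uses Gaussian-process sources. We determine when a suitable Gaussian source makes the remaining task uniformly bounded. Score-query lower bounds (Xun & Price, 2026) concern samplers with access to a score oracle and do not constrain such representations.

**Local generators.** The closest earlier result is classical. An ergodic, aperiodic, finite-alphabet series with finite predictive information is weak Bernoulli (Berbee, 1979; see Bradley, 2005). It is hence a limit of sliding-window functions of white noise (Friedman & Ornstein, 1970), and it is consistently estimable (Ornstein & Weiss, 1990). The window depends on the series, and Prop. 3.1 shows that it must. Our contribution is uniformity over the class. Recently, Najafgholizadeh & Afsharchi (2026) identified constraints that force local generators to share randomness, and Masuki & Ashida (2026) proposed a multiscale flow for local networks.

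**Information and memory.** Predictive information was studied by Bialek et al. (2001). Sharan et al. (2018) show that $M/\varepsilon$ past observations suffice for *prediction* with average KL error $\varepsilon$. That guarantee does not control a long rollout, where a small error per step can change the duration of every regime. Dalzell & Brandão (2019) obtain bounded-size descriptions of one-dimensional quantum states for *local* observables. Our metric also controls long-range behaviour.

**Borrowed ideas.** The proofs use common information (Gács & Körner, 1973), its relation to ergodic decomposition (Dębowski, 2009), ultraproduct regularity arguments (Elek & Szegedy, 2012) and almost block independence (Shields, 1979). The extraction of separated scales resembles profile decomposition (Gérard, 1998) and the metastable hierarchy of a finite Markov chain (Landim & Xu, 2016), although here no state space is given. Our templates are relatives of factorial hidden Markov models (Ghahramani & Jordan, 1997). The counterexample randomises the patterns of Feldman (1976). Like Salmona et al. (2022), it uses the difficulty of producing separated modes as a Lipschitz image of a Gaussian.

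## 3 PRELIMINARIES

A *series* is a strictly stationary process $X=(X_t)_{t\in\mathbb Z}$ with values in $[-1,1]^C$. Its predictive information is
$$I_n(X)=I(X_{\le0};X_1,\dots,X_n),\qquad I(X)=\lim_n I_n(X).$$
Let $\mathcal S(M)$ be the class of series with $I(X)\le M$.

With the cost $\rho(x,y)=\frac12\|x-y\|_\infty\le1$, define
$$W_L(X,Y)=\inf_{\text{couplings}}\ \mathbb E\,\frac1L\sum_{t=1}^L\rho(X_t,Y_t),\qquad \bar d(X,Y)=\sup_LW_L(X,Y).$$
This is Ornstein's distance in the form of Gray et al. (1975). For two series $LW_L$ is superadditive, so $\bar d=\lim_LW_L$. A small $\bar d$ controls, at every horizon, the distribution of every statistic that is Lipschitz for the average cost. Examples are the window mean and the sample autocovariance at any lag.

A *skeleton* is a scalar stationary Gaussian process $G$ with unit variance and any mean. Its windows have Toeplitz covariance and are sampled by a linear map, without a network. A *pass of radius $R$* is a Lipschitz map $F:\mathbb R^{2R+1}\to[-1,1]^C$, applied as
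$$F(G)_t=F(G_{t-R},\dots,G_{t+R}).$$
Composing local passes adds their radii.

The obvious skeleton has the autocorrelation of the data. It can miss all of the memory.

**Proposition 3.1 (Moment matching is not enough).** *Let $\theta_t\in\{0,1\}$ be redrawn uniformly with probability $1/s$ at each step, with $s$ even. Let $X_t=\theta_t\xi_t$ with independent uniform signs $\xi_t$. Then $I(X)\le\log2$ and $X$ is uncorrelated. Suppose each $\hat X_t\in[-1,1]$ is a function of $\zeta_{t-R},\dots,\zeta_{t+R}$, where the $\zeta_t$ are independent. If $s\ge32(4R+1)$, then $W_{s/2}(X,\hat X)\ge1/16$.* (Tag: proven, App. A.2.)

The moment-matched skeleton of this series is white noise. With it, the number of local passes times their radius must grow linearly in $s$.

## 4 TIME SCALES OF SERIES WITH BOUNDED PREDICTIVE INFORMATION

**Definition 4.1 (Template).** A template $\mathfrak T$ consists of:

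- integers $r,q\ge1$ and word lengths $b_1,\dots,b_r$;
- finite alphabets $B_0,\dots,B_r$;
- laws $\nu_0$ on $B_0$ and $\nu_i$ on $B_i^{b_i}$, with rational probabilities;
- a read-out $\phi$ from $B_0\times\dots\times B_r$ to the rational points of $[-1,1]^C$.

To run it, choose *holds* $\ell_1=1$ and $\ell_i\in\{q,2q,4q,\dots\}$ for $i\ge2$. For each level $i\ge1$ also choose a *clock*, a set of integer start times with gaps at least $b_i\ell_i$. The clock of level 1 must be a coset of $b_1\mathbb Z$.

Draw $Y^0\sim\nu_0$ once. At each start time of level $i$, draw an independent word from $\nu_i$ and display each of its letters for $\ell_i$ steps. Let $Y^i_t$ be the letter displayed, or a fixed letter if no word covers $t$. The output is $\phi(Y^0,Y^1_t,\dots,Y^r_t)$.

The *waste* $w_i$ is the upper density of positive times not covered at level $i$. We write $\mathfrak T(\ell)$ for the stationary output obtained when the clocks are independent uniform cosets of $b_i\ell_i\mathbb Z$.

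Up to relabelling, there are countably many templates.

**Theorem 4.2 (Finitely many templates).** *Fix $C$, $M\ge0$, $\varepsilon\in(0,1)$ and any function $h$ from templates to $\mathbb N$. There is a finite set of templates, each with $r\le e^{4M/\varepsilon}$, with the following property. For every $X\in\mathcal S(M)$ there are a template $\mathfrak T$ in the set and holds $\ell_2,\dots,\ell_r\ge h(\mathfrak T)$ such that, for every choice of clocks, the output $\hat X$ satisfies*
$$\limsup_LW_L(X,\hat X)\le\varepsilon+\sum_iw_i.$$
*In particular, $\bar d(X,\mathfrak T(\ell))\le\varepsilon$.* (Tag: proven, App. A.3; the number of templates is not explicit.)

The difficulty is that a series may have structure at unboundedly many scales, and errors made one scale at a time would accumulate. The proof treats all scales together. In a limit of series from $\mathcal S(M)$, every persistent regime can be read both from the past and from the future. Such common events have total entropy at most $M$, so a bounded number of atoms carries most of the probability. Two atoms are either fully separated at a given scale or substantially mixed at it. The relevant scales are those at which these atoms merge.

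**Corollary 4.3 (Bounded information gives bounded memory).** *For all $C,M,\varepsilon$ there is $k$ such that every $X\in\mathcal S(M)$ is within $\bar d$-distance $\varepsilon$ of a function of a stationary Markov chain with at most $k$ states.* (Tag: proven, App. A.4.)

This is an approximate converse to the inequality $I(X)\le\log k$.

## 5 ONE PASS AT EVERY HORIZON

A template's slow components can be placed on separate carrier frequencies of one Gaussian process. A fixed convolution then recovers them, however slowly they vary.

**Lemma 5.1 (Gaussian realisation).** *For every template $\mathfrak T$ and $\eta>0$ there are a pass $F$ and numbers $h,\kappa$ with the following property. For all holds $\ell_2,\dots,\ell_r\ge h$, some centred skeleton $G$ satisfies $\bar d(\mathfrak T(\ell),F(G))\le\eta$, and all its window covariances have eigenvalues at least $1/\kappa$.* (Tag: proven, App. A.5.)

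**Theorem 5.2 (One network for the whole class).** *For all $C$, $M\ge0$ and $\varepsilon\in(0,1)$ there is a pass $F$ such that every $X\in\mathcal S(M)$ has a skeleton $G$ with*
$$W_L(X,F(G))\le\varepsilon\qquad\text{for every }L\ge1.$$
*The skeleton is specified by an entry of a finite list and at most $e^{12M/\varepsilon}$ integers. Its window covariances have eigenvalues at least $1/\kappa$. The pass, the list and $\kappa$ depend only on $C,M,\varepsilon$.* (Tag: proven, App. A.6.)

The substance is that finitely many networks serve the entire class. Merging them into one uses the skeleton's mean to store the list entry. Since the inputs have bounded mean and variance, approximation on a compact set lets $F$ be taken to be a ReLU network, at an arbitrarily small extra error.

**Corollary 5.3 (Learning from few windows).** *For all $C,M,\varepsilon$ there are a pass $F$ and a constant $c$ with the following property. For each $L\ge3$ there is an estimator that, given $\lceil c\log\log L\rceil$ independent length-$L$ windows of any $X\in\mathcal S(M)$, returns a skeleton $G$ with $W_L(X,F(G))\le\varepsilon$ with probability at least $0.99$.* (Tag: proven, App. A.6; no running time is claimed.)

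## 6 SHARPNESS OF THE INFORMATION BOUND

Call a random vector in $[-1,1]^L$ a *$K$-Lipschitz generator* if each coordinate is a $K$-Lipschitz function of one standard Gaussian vector, of any dimension. No locality or stationarity is required. A pass of radius $R$ and Lipschitz constant $\Lambda$ over any skeleton has $K\le\Lambda\sqrt{2R+1}$, because the covariance of its inputs has trace $2R+1$.

**Theorem 6.1 (Lower bounds).**

*(a) Let $\varphi:\mathbb N\to[2,\infty)$ be nondecreasing and unbounded. There is a $\pm1$-valued series with $I_n(X)\le\varphi(n)$ for all $n$ such that, for every $K$, there is a horizon $L$ at which every $K$-Lipschitz generator has $W_L$-error above $1/100$.*

*(b) For every $M$ there are a $\pm1$-valued $X\in\mathcal S(M)$ and a horizon at which error at most $1/100$ requires $K^2\ge(M-6)/228$.*

(Tag: proven, App. A.7.)

Theorems 5.2 and 6.1(a) together give a dichotomy.

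**Corollary 6.2.** *Let $\varphi\ge2$ be nondecreasing. Every series with $I_n\le\varphi(n)$ for all $n$ is a $\bar d$-limit of series $F(G)$ if and only if $\varphi$ is bounded. In that case one pass per accuracy and channel count serves them all.*

## 7 LIMITATIONS

The results concern representation and statistical estimation. They do not show that flow-matching training or distillation finds the network. The skeleton is latent and differs from the moment fit of Anonymous (2027). Prop. 3.1 covers local passes, so it does not cover the window-wide normalisation and output layers of that work.

**Scope.** Error is averaged over timestamps, and rare events may be lost. The dichotomy concerns classes: an individual series with infinite predictive information may still be easy to generate.

**Open.** The number of scales is bounded explicitly, but the network size and the constants in Cors. 4.3 and 5.3 are not. Thm. 6.1(b) is our only lower bound on how the network must grow with $M$.

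## 8 CONCLUSION

For bounded stationary series with bounded predictive information, a latent Gaussian skeleton can absorb all dependence on time scales and horizon. At any fixed accuracy per timestamp, one fixed local pass does the rest. No unbounded growth condition on the predictive information gives the same conclusion.

## A PROOFS

Events and σ-algebras are taken modulo null sets.

### A.1 STANDARD TOOLS

**(T1) Ultraproducts** (Loeb, 1975; Elek & Szegedy, 2012). Fix a nonprincipal ultrafilter on $\mathbb N$. Limits in $k$, the notation $o(1)$ and "most $k$" refer to it. Probability spaces $(\Omega_k,P_k)$ have an ultraproduct $(\Omega,P)$ with these properties.

- Uniformly bounded random variables $U^k$ define a random variable $U$, and joint laws converge. We call $(U^k)$ a *representative* of $U$.
- Sub-σ-algebras $\mathcal A_k$ define a sub-σ-algebra $\mathcal A$. Every finite-valued $\mathcal A$-measurable variable has an $\mathcal A_k$-measurable representative.
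- Measure-preserving bijections of the $\Omega_k$ define one of $\Omega$.

Testing against representatives of events shows that $\mathbb E[U^k\mid\mathcal A_k]$ represents $\mathbb E[U\mid\mathcal A]$.

**(T2)** If the mutual information between finite partitions in $\mathcal A$ and in $\mathcal B$ is bounded, the joint law on $\mathcal A\otimes\mathcal B$ has a density with respect to the product of its marginals (Pinsker, 1964).

**(T3)** The past and future tail σ-algebras of a stationary finite-valued sequence coincide (Rokhlin & Sinai, 1961).

**(T4)** For a group of measure-preserving maps and $U\in L^2$, the conditional expectation of $U$ given the invariant events lies in the closed convex hull of the orbit of $U$ (Alaoglu & Birkhoff, 1940).

**(T5)** If $Q$ is a product law on $n$ finite-valued coordinates, any law $P$ can be coupled to $Q$ with at most $\sqrt{n\,\mathrm{KL}(P\|Q)/2}$ differing coordinates in expectation (Marton, 1986).

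**(T6)** A Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb E[g^2\log g^2]-\mathbb Eg^2\log\mathbb Eg^2\le2\,\mathbb E|\nabla g|^2$ (Gross, 1975).

### A.2 PROPOSITION 3.1 (MOMENT MATCHING)

Past and future are independent given $\theta_0$, so $I(X)\le\log2$. The signs make $X$ uncorrelated.

Put $L=s/2$ and $m(x)=L^{-1}\sum_t|x_t|$. With probability at least $1/2$ there is no redraw in the window, and then $m(X)$ is uniform on $\{0,1\}$. Hence $\mathbb E|m(X)-c|\ge1/4$ for every constant $c$.

Coordinates of $\hat X$ more than $2R$ apart are independent, so $\operatorname{Var}m(\hat X)\le(4R+1)/(4L)\le1/64$. Every coupling therefore has $\mathbb E|m(X)-m(\hat X)|\ge1/8$. Since $m$ is 2-Lipschitz for the average cost, the claim follows. ∎

### A.3 THEOREM 4.2 (FINITELY MANY TEMPLATES)

Put $\alpha=\varepsilon/4$ and enumerate the templates with $r\le e^{M/\alpha}$. If the theorem fails, there are $X^k\in\mathcal S(M)$ for which none of the first $k$ templates works. We obtain a contradiction by finding one template that works for most $k$.

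Round the values of $X^k$ to a fixed finite set of rational points, at cost at most $\alpha$. This does not increase predictive information. It now suffices to reproduce the rounded series at all but an expected fraction $2\alpha+\sum_iw_i+o(1)$ of times, uniformly over clocks.

Form the ultraproduct of the path spaces. Let $\mathcal P$ and $\mathcal F$ be the limits of $\sigma(X^k_t:t\le0)$ and $\sigma(X^k_t:t>0)$. Integer sequences $t=(t_k)$, modulo the ultrafilter, form a totally ordered group $\mathbb Z^*$ that acts by shifts. Write $U_t$ for a variable or event $U$ read at time $t$. Shifts with $t\le0$ preserve $\mathcal P$-measurability, and shifts with $t\ge0$ preserve $\mathcal F$-measurability.

For positive $s\in\mathbb Z^*$, let $O(s)$ and $o(s)$ be the subgroups on which $\lim|t_k|/s_k$ is finite and zero, respectively.

**Step 1: common events are discrete.** By (T1), finite partitions in $\mathcal P$ and $\mathcal F$ have mutual information at most $M$. Every finite partition in
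$$\mathcal C=\mathcal P\cap\mathcal F$$
therefore has entropy at most $M$. So $\mathcal C$ is purely atomic, and its atoms satisfy $\sum_aP(a)\log(1/P(a))\le M$.

Call an atom *heavy* if $P(a)\ge e^{-M/\alpha}$, and let $\mathcal H$ be the set of heavy atoms. Then $|\mathcal H|\le e^{M/\alpha}$. By Markov's inequality, the heavy atoms have total probability at least $1-\alpha$.

**Step 2: removing periods.** By (T3), the tail $\mathcal T_1$ of the limit sequence $(X_j)_{j\in\mathbb Z}$ lies in $\mathcal C$, so it is atomic. The unit shift permutes its atoms, and each has a finite period because it has positive probability. Let $q$ be a common period of the finitely many tail atoms that contain a heavy atom.

Replace $X^k$ by its block series $(X^k_{qj-q+1},\dots,X^k_{qj})_{j\in\mathbb Z}$. This leaves $\mathcal P,\mathcal F,\mathcal C,\mathcal T_1$ unchanged and makes those tail atoms invariant under the unit shift. Step 9 undoes the blocking.

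**Step 3: atoms are separated or substantially mixed.** For a subgroup $\Gamma\subseteq\mathbb Z^*$, let $\mathcal C_\Gamma$ be the $\Gamma$-invariant events of $\mathcal C$. For an atom $a$ of $\mathcal C$, let $[a]_\Gamma$ be the atom of $\mathcal C_\Gamma$ containing it. We claim that, for atoms $a,b$,
$$\sup_{t\in\Gamma}P(a_t\cap b)\ \begin{cases}=0&\text{if }[a]_\Gamma\ne[b]_\Gamma,\\ \ge P(a)P(b)&\text{if }[a]_\Gamma=[b]_\Gamma.\end{cases}\tag{1}$$
The first case holds because $a_t\subseteq[a]_\Gamma$.

For the second, let $u$ be the conditional expectation of $1_a$ given *all* $\Gamma$-invariant events. By (T4), $u$ is an $L^2$-limit of finite convex combinations of indicators $1_{a_{t_j}}$ with $t_j\in\Gamma$. Shifting such a combination by $-\max_jt_j$ makes it $\mathcal P$-measurable. Shifting it by $-\min_jt_j$ makes it $\mathcal F$-measurable. Neither shift changes its distance to $u$.

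Thus $u$ is $\mathcal C_\Gamma$-measurable, and so it equals $P(a)/P([a]_\Gamma)$ on $[a]_\Gamma$. Hence $\mathbb E[u1_b]\ge P(a)P(b)$. The same convex combinations now give (1).

**Step 4: the scales.** For distinct $a,b\in\mathcal H$, choose representatives and put
$$s^{ab}_k=\min\{|t|:P_k(a^k_t\cap b^k)\ge P(a)P(b)/2\},$$
with value $\infty$ if there is no such $t$. By (1), $[a]_\Gamma=[b]_\Gamma$ if $s^{ab}\in\Gamma$, and $[a]_\Gamma\ne[b]_\Gamma$ if every $t\in\Gamma$ has $|t|<s^{ab}$.

Consider the constant sequence $1$ together with those $s^{ab}$ that are finite for most $k$. Identify two of them if their ratio has a finite positive limit. Order representatives of the classes as
$$s_1=1,\ s_2,\dots,s_r,\qquad s_{i+1}/s_i\to\infty.$$
Put $\Gamma_i=O(s_i)$ for $1\le i\le r$, put $\Gamma_i^-=o(s_i)$ for $2\le i\le r$, and put $\Gamma_{r+1}^-=\mathbb Z^*$. For distinct heavy $a,b$ and $1\le i\le r$,
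$$[a]_{\Gamma_i}=[b]_{\Gamma_i}\iff[a]_{\Gamma_{i+1}^-}=[b]_{\Gamma_{i+1}^-},\tag{2}$$
because both sides hold exactly when $s^{ab}\in\Gamma_i$. The partition of $\mathcal H$ induced by $\Gamma_i$ becomes strictly coarser at each $i\ge2$. Hence $r\le|\mathcal H|\le e^{M/\alpha}$. Set $\eta=\alpha/(5r)$.

Let $V^1=X_0$. For $2\le i\le r+1$, let $V^i$ record which of the events $[a]_{\Gamma_i^-}$, $a\in\mathcal H$, occurs, with value $*$ if none does. These variables are finite-valued. For $i\ge2$ they are $\mathcal C$-measurable and $\Gamma_i^-$-invariant.

**Step 5: each scale has a constant regime.** We first record a continuity property. Suppose $s\to\infty$ and a finite-valued $U$ is $o(s)$-invariant. Then for every $\eta'>0$ there is $\delta>0$ with
$$\lim_k\max_{|t|\le\delta s_k}P_k(U^k_t\ne U^k)\le\eta'.\tag{3}$$
Indeed, let $n_k$ be the least positive lag at which the probability exceeds $\eta'$, or $\infty$ if there is none. Invariance rules out $n_k/s_k\to0$, and any positive $\delta<\lim n_k/s_k$ works.

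Put $\ell_1=1$. For $2\le i\le r$, apply (3) to $V^i$ with $\eta'=\eta$, and let $\ell_i$ be the largest power of two not exceeding $\delta s_i$. Then $O(\ell_i)=\Gamma_i$. Let $\mathcal T_i$ be the tail of $(V^i_{j\ell_i})_{j\in\mathbb Z}$. By (T3), $\mathcal T_i\subseteq\mathcal C$.

We show that for $i\ge2$ every atom $E$ of $\mathcal T_i$ is $\Gamma_i$-invariant. As in Step 2, $E_{p\ell_i}=E$ for some $p\ge1$. For $t\in\Gamma_i$, adding multiples of $p\ell_i$ can make $t$ positive or negative without changing $E_t$. Hence $E_t\in\mathcal C$.

The event $E$ is $\Gamma_i^-$-invariant because every $V^i_{j\ell_i}$ is. By (3), for each atom $a$ of $\mathcal C$ the function
$$\tau\mapsto P(a\cap E_{\lfloor\tau\ell_i\rfloor})$$
is continuous on $\mathbb R$. It takes only the values $0$ and $P(a)$, so it is constant. Thus $E_{\lfloor\tau\ell_i\rfloor}=E$ for all $\tau$. Every element of $\Gamma_i$ differs from some $\lfloor\tau\ell_i\rfloor$ by an element of $\Gamma_i^-$, which proves invariance.

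For $1\le i\le r$, let $\mathcal K_i$ be the finite set of atoms of $\mathcal T_i$ that contain a heavy atom. Let $\theta^i\in\mathcal K_i\cup\{*\}$ record which of them occurs. This variable is $\Gamma_i$-invariant; for $i=1$ that is Step 2. By (2), heavy atoms with the same value of $V^{i+1}$ have the same value of $\theta^i$. So there are maps $\pi_i$ into $\mathcal K_i$ with
$$P\big(\theta^i=\pi_i(V^{i+1})\text{ for all }i\le r\big)\ge1-\alpha.\tag{4}$$
The loss $\alpha$ is paid once for all levels.

**Step 6: given the regime, the past is forgotten.** Fix $i\le r$. By (T2), the joint law on $\mathcal P\otimes\mathcal F$ has a density $f$ with respect to the product measure. Under that product measure, for $g\ge1$, let $f_g$ be the conditional expectation of $f$ given $\mathcal P\otimes\sigma(V^i_{j\ell_i}:j\ge g)$. Let $f_\infty$ be its conditional expectation given $\mathcal P\otimes\mathcal T_i$.

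Then $f_g\to f_\infty$ in $L^1$. For a product of two bounded functions this is reverse martingale convergence in the second variable. It extends to $f$ because such products span a dense subspace and conditional expectations are contractions. Since $\mathcal T_i\subseteq\mathcal P$ is atomic,
$$f_\infty(\omega,\omega')=\sum_{c\text{ atom of }\mathcal T_i}1_c(\omega)1_c(\omega')/P(c).$$

Choose $g$ with $\|f_g-f_\infty\|_1\le\eta$, and an integer $b_i\ge g/\eta$. For $U=(V^i_{j\ell_i})_{g\le j<b_i}$, integration over $\omega'$ gives
$$\mathbb E\,\big\|\mathrm{Law}(U\mid\mathcal P)-\mathrm{Law}(U\mid\mathcal T_i)\big\|_{\rm TV}\le\eta.\tag{5}$$

**Step 7: independent words within each level.** Let $\nu_i$ be the product, over $c\in\mathcal K_i$, of the laws of $(V^i_{j\ell_i})_{0\le j<b_i}$ given $c$. We view it as a law on words whose letters assign a value of $V^i$ to each $c$. Let $\nu_0$ be the law of $V^{r+1}$. Define the read-out recursively by
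$$v_{r+1}=Y^0,\qquad v_i=Y^i_t\big(\pi_i(v_{i+1})\big),\qquad\phi=v_1.$$
None of these objects depends on $k$.

Now work with $X^k$, using past-measurable representatives of all $V^i$ and $\theta^i$, and fix the clocks. Generate the finitely many words that meet $[1,L]$ as follows. At a start time $t_0$ of level $i$, condition on $X^k_{\le t_0}$.

- If $\theta^i_{t_0}=c\in\mathcal K_i$, maximally couple $(V^i_{t_0+j\ell_i})_{g\le j<b_i}$ with the corresponding coordinates of the $c$-th factor of $\nu_i$. Complete these coordinates to a word of law $\nu_i$.
- Otherwise draw an independent word of law $\nu_i$.

The word has law $\nu_i$ given the past and all earlier auxiliary randomness. It is a function of fresh randomness and of $X^k$ before the next start time. The words of one level are therefore independent.

Say that level $i$ *errs* at a covered time $t$ if $\theta^i_t\in\mathcal K_i$ and $Y^i_t(\theta^i_t)\ne V^i_t$. This requires one of four events.

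1. The time lies in the first $g$ letters of a word. This concerns a fraction at most $\eta$ of times.
2. The coupling fails. By (5) and (T1), this has probability at most $\eta+o(1)$.
3. The value $V^i_t$ differs from its value at the start of the letter. By (3), this has probability at most $\eta+o(1)$. It cannot occur for $i=1$.
4. The regime $\theta^i_t$ differs from $\theta^i_{t_0}$. This has probability $o(1)$, uniformly within the word, by $\Gamma_i$-invariance applied to the worst lag for each $k$.

Invariance under all of $\mathbb Z^*$ likewise gives $\sup_tP_k(V^{r+1}_t\ne V^{r+1})\to0$. So we can couple $Y^0\sim\nu_0$ to equal each $V^{r+1}_t$ with probability $1-o(1)$.

Suppose $t$ is covered at every level, the event in (4) holds at $t$, $Y^0=V^{r+1}_t$, and no level errs. Downward induction gives $v_i=V^i_t$ for all $i$, so the output equals $X^k_t$.

Finally, replace each $\nu_i$ by a rational law within total variation $\eta$, coupling word by word. The expected fraction of mismatches, as $L\to\infty$, is at most
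$$\alpha+(4r+1)\eta+\sum_iw_i+o(1)\le2\alpha+\sum_iw_i+o(1).$$

**Step 8: independence between levels.** The levels constructed so far may depend on one another. We replace them in the order $r,r-1,\dots,1$.

At level $i$, let $D$ consist of $Y^0$ and the already replaced words of levels $j>i$. Level $j$ has $n_j\le L/(b_j\ell_j)+2$ words, so
$$H(D)\le c\Big(1+\sum_{j>i}n_j\Big)$$
with $c$ independent of $k$ and $L$. The words of level $i$ have a product law. The average divergence of their conditional law given $D$ from that product law is their mutual information with $D$, which is at most $H(D)$.

Apply (T5) conditionally on $D$, and then Jensen's inequality. This gives words with the same law, independent of $D$, of which at most $\sqrt{n_iH(D)/2}$ are altered in expectation. Each word covers $b_i\ell_i$ times. As $L\to\infty$, the affected fraction of times is at most a constant times $\sqrt{\ell_i/\ell_{i+1}}$, and it is zero for $i=r$. Both are $o(1)$.

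**Step 9: undoing the blocking.** Repeat each level-1 letter $q$ times and mark its position in the block. Let the read-out return that entry of the block, and multiply the other holds by $q$. This defines a template in the original time.

Given its clocks, use stationarity to align the blocks of $X^k$ with the level-1 clock. Round the other start times down to block boundaries. The gap conditions survive because the required gaps are multiples of $q$. The output changes at a fraction at most $\sum_{i\ge2}2/\ell_i=o(1)$ of times.

Including the rounding of values, the error is at most $3\alpha+\sum_iw_i+o(1)$, uniformly over clocks. The holds of levels $i\ge2$ tend to infinity, so they exceed $h(\mathfrak T)$ for most $k$. One template thus works for most $k$, which is the required contradiction. Averaging over cosets, which have no waste, and using $\bar d=\lim_LW_L$ gives the last assertion. ∎

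### A.4 COROLLARY 4.3 (BOUNDED MEMORY)

For each template we choose $\beta>0$ and an integer $N$ below. Apply Thm. 4.2 with accuracy $\varepsilon/2$ and $h(\mathfrak T)=N$.

Level 0 is a constant Markov chain. Level 1 is a Markov chain whose state is the current word and position. At a level $i\ge2$, store the word, the position and a counter modulo $N$. Advance the counter with probability $N/((1+\beta)\ell_i)$ at each step. Move to the next letter when it wraps around, and draw a new word after the last letter. Run these chains independently in stationarity and apply $\phi$. The number of states does not depend on the holds.

Letter durations are independent, with mean $(1+\beta)\ell_i$ and variance at most $(1+\beta)^2\ell_i^2/N$. Call a word *regular* if each of its letters lasts between $\ell_i$ and $(1+2\beta)\ell_i$ steps. By Chebyshev's inequality, a word is irregular with probability at most $p_i=b_i(1+\beta)^2/(N\beta^2)$.

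The starts of regular words form a clock that is independent of the words' contents. By the law of large numbers, its waste is almost surely at most $\beta+p_i$. On covered times, the chain's letter differs from the template's at a fraction at most $2b_i\beta$.

Condition on the timing, apply Thm. 4.2, and average. The distance is at most
$$\varepsilon/2+\sum_{i\ge2}(2\beta+2p_i+2b_i\beta).$$
Choosing $\beta$ small and then $N$ large makes this at most $\varepsilon$. Take $k$ to be the largest number of states over the finite set of templates. ∎

### A.5 LEMMA 5.1 (GAUSSIAN REALISATION)

**The skeleton.** Take an integer $J\ge8$ and put $N_i=Jb_i\ell_i$. Define
$$G_t=\xi_t+\sum_u\operatorname{Re}Z_u(t),\qquad Z_u(t)=e^{\mathrm i\omega_ut}A_u(t).$$
Here $\xi$ is standard white noise. The envelopes $A_u$ are stationary circular complex Gaussian processes of unit variance, independent of one another and of $\xi$. We use the following components.

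- For level 0, one component with constant envelope.
- For each level $i\ge1$, a pair $u,u'$, where $A_u$ is constant. For $i\ge2$, take $\omega_{u'}=2\omega_u$ and $A_{u'}(t)=e^{2\pi\mathrm it/N_i}A_{u'}(0)$. For $i=1$, take $\omega_{u'}=2\omega_u+2\pi/N_1$ and $A_{u'}$ constant.
- For each level $i\ge2$, $J$ components whose envelopes have covariance $(1-|t|/N_i)_+$.

Choose the carriers $\omega_u$ to be distinct points of $(0,\pi)$ that do not depend on the holds. Then $G$ is stationary and Gaussian.

**Reading the template.** For the pair of level $i$, let $\Theta_i(t)\in[0,1)$ be the argument of $Z_{u'}(t)\overline{Z_u(t)}^{\,2}$ divided by $2\pi$. It is uniform and advances by $1/N_i$ modulo 1. Start a word whenever $\lfloor N_i\Theta_i\rfloor$ is divisible by $b_i\ell_i$. These start times form independent uniform cosets. The current letter has index $\lfloor Jb_i\Theta_i\rfloor$ modulo $b_i$.

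Obtain $Y^0$ from the modulus of the level-0 component by a quantile map. Obtain each level-1 word in the same way from $\xi$ at its start time. At a level $i\ge2$, use the modulus of component number $\lfloor J\Theta_i\rfloor$ at the start time. Each component is used at times $N_i$ apart, so all words are independent. The resulting output has exactly the law of $\mathfrak T(\ell)$.

At levels $i\ge2$, now read the modulus at the current time instead of the start time. The two envelope values have correlation at least $1-1/J$, and the quantile maps have finitely many thresholds. For large $J$, the output therefore changes with probability at most $\eta/3$, uniformly in the holds.

The modified output is $\Psi(S_t)$, where
$$S_t=\big(\xi_{t-b_1+1},\dots,\xi_t,(Z_u(t))_u\big).$$
Neither the measurable map $\Psi$ nor the law of $S_t$ depends on the holds. Choose a Lipschitz map $\Psi'$ into the cube with $\mathbb E\rho(\Psi(S_t),\Psi'(S_t))\le\eta/3$.

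**Recovering the components.** Put
$$\hat Z_u(t)=\frac2n\sum_{j=0}^{n-1}e^{-\mathrm i\omega_uj}G_{t+j},\qquad\hat\xi_t=G_t-\sum_u\operatorname{Re}\hat Z_u(t).$$
If the envelopes were constant on these $n$ steps, the mean squared errors would be $O(1/n)$: the noise contributes $4/n$, and the other frequencies contribute bounded geometric sums divided by $n$. For fixed $n$, the variation of the envelopes tends to zero in $L^2$ as $\min_{i\ge2}\ell_i\to\infty$.

Choose $n$ and then $h$ so large that applying $\Psi'$ to these estimates costs at most $\eta/3$. This fixed convolution followed by $\Psi'$ is the required pass.

The variance $\kappa$ of $G$ does not depend on the holds. Divide $G$ by $\sqrt\kappa$ and absorb the factor in the pass. The white component gives the eigenvalue bound. ∎

### A.6 THEOREM 5.2 AND COROLLARY 5.3 (GENERATION AND LEARNING)

**Generation.** Put $\alpha=\varepsilon/3$. Apply Thm. 4.2 with accuracy $\alpha$, taking $h(\mathfrak T)$ from Lemma 5.1 with $\eta=\alpha$. This gives finitely many templates, each with $r\le e^{12M/\varepsilon}$, and their passes $F_1,\dots,F_N$, padded to a common radius.

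Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$. With $x_0$ the central input, define
$$F(x)=\sum_{j=1}^N\chi(x_0/D-j)\,F_j(x-Dj\mathbf 1).$$
For template $j$, add the mean $Dj$ to the centred skeleton $G$ of Lemma 5.1. Then $F(G+Dj)_t=F_j(G)_t$ unless $|G_t|>D/4$. For $D=4/\sqrt\alpha$, that event has probability at most $\alpha$. The three errors sum to at most $\varepsilon$. ∎

**Learning.** Use the same construction with $\alpha=\varepsilon/30$. For each template, cap the holds at the least admissible value exceeding both $h(\mathfrak T)$ and $Lr/\alpha$.

A level whose hold is at least this cap is constant on $[1,L]$ except with probability at most $\alpha/r$. The law of its letter at time 1 does not depend on the hold. Capping therefore moves the template output by at most $2\alpha$ in $W_L$.

Holds are $q$ times powers of two. We are left with at most $c'(\log L)^{\exp(4M/\alpha)}$ candidate laws $F(G)$, where $c'$ depends only on $C,M,\varepsilon$. One of them, $Q^*$, is within $5\alpha$ of $X$.

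We select a candidate as in Yatracos (1985). For each pair of candidates, Kantorovich duality gives a 1-Lipschitz witness of their $W_L$-distance, with values in $[0,1]$. By Hoeffding's inequality, $O(\log\log L)$ windows estimate the means of all witnesses within $\varepsilon/4$, with probability at least $0.99$.

Return the candidate whose largest discrepancy from these empirical means is smallest. That discrepancy is at most $5\alpha+\varepsilon/4$, as it is for $Q^*$. The returned candidate is thus within $10\alpha+\varepsilon/2$ of $Q^*$, and within $15\alpha+\varepsilon/2=\varepsilon$ of $X$. ∎

### A.7 THEOREM 6.1 (LOWER BOUNDS)

Distances between words are normalised Hamming distances. On $\pm1$ words these agree with the average cost.

**Speeds separate sequences.** Consider chains on $m$ symbols that are redrawn uniformly at rate $p$ and observed every $N$ steps. Given $m'$, $\bar p$ and $\eta$, there are rates $p(1),\dots,p(m')\in(0,\bar p]$ and sets $\mathcal Y^1,\dots,\mathcal Y^{m'}$ of sequences of one common length such that:

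- the stationary chain of rate $p(a)$ lies in $\mathcal Y^a$ with probability at least $1-\eta$;
- distinct sets are at distance at least $1-3/(2m)$.

To see this, put $\gamma=1/(6m)$. Call a block *balanced* if every symbol has frequency at most $1/m+\gamma$ in it. Starting from $u_0=1$, alternate two choices. Choose $p(a)$ so small that a block of length $u_{a-1}$ is constant with probability at least $1-\gamma/2$. Then choose a multiple $u_a$ of $u_{a-1}$ so large that, at this rate, a block of length $u_a$ is balanced with probability at least $1-\gamma/2$.

Let $\mathcal Y^a$ consist of the sequences in which a fraction at least $1-\gamma$ of the aligned $u_{a-1}$-blocks is constant, and a fraction at least $1-\gamma$ of the aligned $u_a$-blocks is balanced. If the common length is a large multiple of $u_{m'}$, the ergodic theorem gives the first property. For $a<b$, comparing $u_a$-blocks shows that members of $\mathcal Y^a$ and $\mathcal Y^b$ agree on a fraction at most $1/m+3\gamma$. This gives the second.

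**The series.** Put $m_j=2\cdot4^j$ and $\eta_j=2^{-j}/400$. We build processes $\theta^j$ on $m_j$ symbols, with $X=\theta^0\in\{\pm1\}$. Given the higher levels, $\theta^{j-1}$ is redrawn uniformly at time $t$ with probability $p_j(\theta^j_t)$.

Start with $N_0=1$. At stage $j\ge1$, apply the preceding paragraph with
$$m=m_{j-1},\quad m'=m_j,\quad N=N_{j-1},\quad\eta=\eta_j,$$
and with a bound $\bar p_j\le\eta_{j-1}/N_{j-1}$ that is restricted further below. This gives rates $p_j(a)$ and sets $\mathcal Y_j^a$. Let $N_j$ be $N_{j-1}$ times their common length.

To construct all levels together, make level $J$ a constant uniform symbol, generate the lower levels in stationarity, and take a subsequential weak limit as $J\to\infty$. The redraw rules pass to the limit: the rates at each fixed level are bounded below, so its law depends continuously on the path above it. Each $\theta^j_t$ is uniform, even given the higher levels.

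**Its predictive information.** Given $\theta^0_0,\dots,\theta^{J-1}_0$ and $\theta^J_1,\dots,\theta^J_n$, the block $X_1,\dots,X_n$ is independent of the past. Put $A_J=\sum_{j\le J}\log m_j$, and let $h_2$ be the binary entropy. Bounding the entropy of the conditioning variables gives
$$I_n(X)\le A_J+n\big(h_2(\bar p_{J+1})+\bar p_{J+1}\log m_J\big).$$
Fix in advance an increasing sequence $n_J$ with $\varphi(n)\ge A_{J+1}+1$ for all $n>n_J$. Take $\bar p_{J+1}$ so small that the second term is at most 1 for $n\le n_J$. For $n_{J-1}<n\le n_J$ we obtain $I_n\le A_J+1\le\varphi(n)$. For $n\le n_0$ we obtain $I_n\le\log2+1\le\varphi(n)$.

**Separated sets of windows.** Let $\mathcal W_0^a=\{a\}$. Let $\mathcal W_j^a\subseteq\{\pm1\}^{N_j}$ consist of the concatenations of words from $\mathcal W_{j-1}^{y_1},\mathcal W_{j-1}^{y_2},\dots$ with $y\in\mathcal Y_j^a$. By induction, distinct sets at level $j$ are at distance at least
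$$\prod_{i<j}\Big(1-\frac3{2m_i}\Big)\ge\frac14\Big(1-\frac14\Big)=\frac3{16}=:\Delta.$$

Let $e_j$ be the expected distance of $(X_1,\dots,X_{N_j})$ from $\mathcal W_j^{\theta^j_1}$. Except with probability $N_j\bar p_{j+1}\le\eta_j$, the process $\theta^j$ is constant on this window. In that case the sampled labels of level $j-1$ lie in $\mathcal Y_j^{\theta^j_1}$ except with probability $\eta_j$. Hence $e_j\le e_{j-1}+2\eta_j$. Since $e_0=0$, we get $e_j\le1/200$.

**The Gaussian obstruction.** Fix $j\ge1$ and put $L=N_j$, $m=m_j\ge8$ and $\theta=\theta^j_1$. Suppose a $K$-Lipschitz generator $\hat X$ has error at most $1/100$. Couple it optimally with $X$, and thereby with $\theta$. Define
$$g_a=\big(1-2\operatorname{dist}(\hat X,\mathcal W_j^a)/\Delta\big)_+,$$
where distance is the average cost. These are $(K/\Delta)$-Lipschitz functions of the Gaussian input, and at most one is positive at any point. Thus $\sum_a|\nabla g_a|^2\le K^2/\Delta^2$ almost everywhere.

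Put $x_a=\mathbb Eg_a^2$, so that $\sum_ax_a\le1$. Summing (T6) over $a$ and using $y\log y\ge-1$ gives
$$\sum_ax_a\log(1/x_a)\le1+2K^2/\Delta^2\le1+57K^2.$$

Now put $y_a=\mathbb E[g_a^21_{\theta=a}]\le\min(x_a,1/m)$. We have
$$\sum_ay_a\ge1-\frac4\Delta\Big(\frac1{100}+\frac1{200}\Big)\ge\frac12.$$
At most two of the $x_a$ exceed $1/e$. For the others, monotonicity of $y\log(1/y)$ on $[0,1/e]$ gives $x_a\log(1/x_a)\ge y_a\log m$. Consequently,
$$\tfrac14\log m\le\Big(\frac12-\frac2m\Big)\log m\le1+57K^2.\tag{6}$$
Since $m_j\to\infty$, this proves (a).

For (b) we may assume $M>6$. Use only stage 1, with a constant uniform label $\theta^1$ on $m=\lfloor e^M/2\rfloor$ symbols. Past and future are independent given $(\theta^1,X_0)$, so $I(X)\le\log(2m)\le M$. Inequality (6) applies with $\log m\ge M-2$ and yields $K^2\ge(M-6)/228$. ∎
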